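\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{o_{\mathrm{pr}}}

\begin{document}

\title{\bf A short proof of asymptotic Normality for Z-estimators
in completely randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized experiment, the distribution of an estimator can be derived from the
treatment assignment alone. Within this framework, Qu, Du and Li (2024) showed that
Z-estimators are asymptotically Normal with a sandwich covariance. Their proof passes through
several intermediate theorems and imports a vector finite population central limit theorem.
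In this paper, we give a short proof of the same result, under the same conditions, that
invokes no central limit theorem and constructs no coupling. We first show, by exchanging the
treatments of two units, that the log moment generating function of a sum over the treated
units is within an explicit factor of its Normal counterpart. We then obtain the theorem from
one application of the mean value inequality. Singular covariance matrices need no separate
argument. We also give a short proof that the sandwich covariance estimator is conservative,
and show that one of the original assumptions can be removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Randomization-based inference goes back to \citet{Neyman1923} and \citet{Fisher1935}. It holds
the potential outcomes and covariates fixed, so that all uncertainty comes from the assignment
of treatments. Its conclusions therefore survive when a model fitted to the data is wrong. The
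technical cost is dependence: when the number of treated units is fixed in advance, the
assignments are not independent, and the classical limit theorems do not apply directly.

\citet{QDL2024} developed Z-estimation in this setting. Their main theorem, on which they build
analyses of average and individual treatment effects, states that a consistent root of a smooth
estimating equation is asymptotically Normal. See also \citet{Xu2021} and \citet{Han2024} for
finite population M-estimation under other assumptions. A proof of such a theorem has two
parts. One is to replace the estimator by a sum over the treated units, which is calculus. The
other is to show that this sum is approximately Normal, which is the real difficulty. For the
second part, \citet{QDL2024} rely on \citet[Theorem 4]{LiDing2017}, who in turn rely on the
theorem of \citet{Fraser1956} for vectors of permutation statistics.

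We prove both parts directly. We first bound the moment generating function of a sum over the
treated units from both sides. The idea is to restrict this function to the event that unit $i$
is treated and unit $j$ is not. By symmetry the restrictions are nearly the same for all pairs
$(i,j)$, and by counting, their average is known exactly. These two facts determine the
logarithmic derivative of the function up to a factor near one. We then apply the bound to the
linearized Z-estimator.

Our argument draws on earlier ideas. Exchanging two units is the standard exchangeable pair of
\citet{Stein1986}, and \citet{Chatterjee2007} used such pairs to obtain differential
inequalities for moment generating functions. The closest work is the zero bias approach of
\citet{GR1997} and \citet{GI2014}. Our contribution is the averaging argument that replaces
their coupling, and the self-contained proof that results. We compare the approaches in
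\S\ref{sec:compare}.

\section{Notation and Framework}\label{sec:notation}

\subsection{Finite population and complete randomization}

Unit $i\in\{1,\ldots,N\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and a fixed covariate
vector $X_i$. In a completely randomized experiment (CRE), the assignment $(Z_1,\ldots,Z_N)$ is
uniform over the binary vectors with $n_1\ge1$ ones and $n_0=N-n_1\ge1$ zeros, and we observe
$Y_i=Y_i(Z_i)$. Put $r_z=n_z/N$. We write $E_N$, $\Var_N$ and $\Cov_N$ for the average, variance
and covariance over the $N$ units, the last two with divisor $N-1$. We write $E_N^z$,
$\Var_N^z$ and $\Cov_N^z$ for the same quantities over the units with $Z_i=z$, the last two with
divisor $n_z-1$. A plain $E$ is expectation over the assignment.

Limits are taken along a sequence of finite populations with $N\to\infty$. Vectors carry the
Euclidean norm and matrices the operator norm. The extreme singular values of a matrix are
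$\sigma_{\min}$ and $\sigma_{\max}$, and a dot denotes differentiation in the parameter
$\theta$. The relation $A_N\,\dot\sim\,B_N$ means that the L\'evy--Prokhorov distance between
the two laws tends to zero.

\subsection{Facts about weak convergence}

Apart from Slutsky's lemma, the proof of the main theorem cites only two facts from
probability. Neither concerns sums or sampling.
\begin{itemize}
\item[(F1)] Let $\Sigma$ be positive semidefinite. If random vectors $L_N\in\mathbb R^p$ satisfy
$E\exp(u^\top L_N)\to\exp(u^\top\Sigma u/2)$ for every $u\in\mathbb R^p$, then $L_N$ converges
weakly to $\mathcal N(0,\Sigma)$. This is the continuity theorem of \citet{Curtiss1942} combined
with the Cram\'er--Wold device.
\item[(F2)] The L\'evy--Prokhorov distance metrizes weak convergence on $\mathbb R^p$
\citep[\S6]{Billingsley1999}.
\end{itemize}

\section{Z-estimation under Complete Randomization}\label{sec:z}

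\subsection{Estimating equations and regularity conditions}

Fix $p$ and $\Theta\subset\mathbb R^p$. For $z=0,1$, let $\psi_z(y,x;\theta)\in\mathbb R^p$ be the
estimating function for arm $z$, and put $\psi_{zi}(\theta)=\psi_z(Y_i(z),X_i;\theta)$. The
empirical estimating function and its expectation are
\begin{align*}
\hat\Psi_N(\theta)&=E_N\{Z_i\psi_{1i}(\theta)+(1-Z_i)\psi_{0i}(\theta)\},&
\Psi_N(\theta)&=E_N\{r_1\psi_{1i}(\theta)+r_0\psi_{0i}(\theta)\}.
\end{align*}
We use Conditions 1--4 of \citet{QDL2024}, changing only notation.

First, the target parameter stays away from the boundary of $\Theta$.

\begin{condition}[Interior root]\label{c1}
The point $\theta_N$ satisfies $\Psi_N(\theta_N)=0$. For some $\varepsilon_0>0$ and all $N$,
$\Theta$ contains the open ball with center $\theta_N$ and radius $\varepsilon_0$.
\end{condition}

Second, the estimating functions are smooth near the target. For a function $f$ on $\Theta$, let
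$\Delta(f,\delta)=\sup\{\|f(\theta)-f(\theta_N)\|:\theta\in\Theta,\ \|\theta-\theta_N\|\le\delta\}$.

\begin{condition}[Smoothness]\label{c2}
For $z=0,1$, each $\psi_z(y,x;\cdot)$ is continuously differentiable on $\Theta$, and
\[
\lim_{\delta\to0}\sup_N E_N\{\Delta(\dot\psi_{zi},\delta)\}=0,\qquad
\lim_{\delta\to0}\sup_N E_N\{\Delta^2(\psi_{zi},\delta)\}=0.
\]
\end{condition}

Third, the Jacobian $\Gamma_N=\dot\Psi_N(\theta_N)$ is well conditioned and no unit dominates.

\begin{condition}[Boundedness]\label{c3}
The proportions $r_1$ and $r_0$ stay in a compact subset of $(0,1)$. There are positive
constants $c_0,c_1,c_2$ such that, for $z=0,1$,
\begin{itemize}
\item[(i)] $\sigma_{\max}(\Cov_N\{\psi_{zi}(\theta_N)\})\le c_0$ for all $N$;
\item[(ii)] $c_1\le\sigma_{\min}(\Gamma_N)\le\sigma_{\max}(\Gamma_N)\le c_2$ for all $N$;
\item[(iii)] $\max_{j}\|\psi_{zj}(\theta_N)-E_N\{\psi_{zi}(\theta_N)\}\|^2=o(N)$.
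\end{itemize}
\end{condition}

Fourth, the Z-estimator $\hat\theta_N\in\Theta$ and the empirical Jacobian are consistent.

\begin{condition}[Consistency]\label{c4}
(i) $\hat\Psi_N(\hat\theta_N)=0$ and $\hat\theta_N-\theta_N=\op(1)$. (ii) For some $\rho>0$,
\[
U_N\equiv\sup_{\theta\in\Theta:\|\theta-\theta_N\|\le\rho}
\|\dot{\hat\Psi}_N(\theta)-\dot\Psi_N(\theta)\|=\op(1).
\]
\end{condition}

\subsection{Asymptotic Normality and covariance estimation}

The main theorem is the following.

\begin{theorem}[{\citealp[Theorem 1]{QDL2024}}]\label{thm:clt}
If Conditions \ref{c1}--\ref{c4} hold, then
$\sqrt N(\hat\theta_N-\theta_N)\ \dot\sim\ \mathcal N(0,\Sigma_N)$ with
\[
\Sigma_N=r_1r_0\,\Gamma_N^{-1}\,\Cov_N\{\psi_{1i}(\theta_N)-\psi_{0i}(\theta_N)\}\,
(\Gamma_N^{-1})^\top .
\]
\end{theorem}

In Theorem \ref{thm:clt}, $\Sigma_N$ may be singular and need not converge. Because it involves
both potential outcomes of each unit, one estimates an upper bound for it. Let
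$\hat\Gamma_N=\dot{\hat\Psi}_N(\hat\theta_N)$ and
\begin{align*}
\hat\Sigma_N&=\hat\Gamma_N^{-1}\big[r_0\Cov_N^1\{\psi_{1i}(\hat\theta_N)\}
+r_1\Cov_N^0\{\psi_{0i}(\hat\theta_N)\}\big](\hat\Gamma_N^{-1})^\top,\\
\tilde\Sigma_N&=\Gamma_N^{-1}\big[r_0\Cov_N\{\psi_{1i}(\theta_N)\}
+r_1\Cov_N\{\psi_{0i}(\theta_N)\}\big](\Gamma_N^{-1})^\top,
\end{align*}
with $\hat\Sigma_N$ defined arbitrarily when $\hat\Gamma_N$ is singular.

\begin{theorem}[{\citealp[Theorem 2]{QDL2024}}]\label{thm:var}
If Conditions \ref{c1}--\ref{c4} hold, then $\hat\Sigma_N-\tilde\Sigma_N=\op(1)$, and
$\tilde\Sigma_N-\Sigma_N$ is positive semidefinite.
\end{theorem}

Both theorems remain true without Condition \ref{c4}(ii); see Remark \ref{rmk:drop}.

\section{Normal Approximation by Exchanging Two Units}\label{sec:key}

\subsection{A two-sided bound for the moment generating function}

The Normality in Theorem \ref{thm:clt} comes entirely from the following finite-sample
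inequality.

\begin{lemma}\label{lem:mgf}
Let $a_1,\ldots,a_N$ be real numbers with sum zero. Put
\[
W=\sum_{i=1}^N Z_ia_i,\qquad \sigma^2=\frac{n_1n_0}{N}\Var_N(a_i),\qquad
d=\max_{i,j}|a_i-a_j|.
\]
Then, under the CRE,
\[
e^{-2d}\,\frac{\sigma^2}{2}\ \le\ \log E(e^{W})\ \le\ e^{2d}\,\frac{\sigma^2}{2}.
\]
\end{lemma}

For a $\mathcal N(0,\sigma^2)$ variable the middle term would equal $\sigma^2/2$. Applied to
$ta_i$ for each real $t$, Lemma \ref{lem:mgf} shows that $W$ is asymptotically standard Normal
when $\sigma=1$ and $d\to0$. This is the finite population central limit theorem as stated in
\citet[Theorem 1]{LiDing2017}. The lemma does not give the sharper Lindeberg-type criterion of
\citet{Hajek1960}, which Theorem \ref{thm:clt} does not need.

\subsection{Comparison with earlier proofs}\label{sec:compare}

The finite population central limit theorem has been proved by computing all moments
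\citep{WW1944,Hoeffding1951}, by estimating characteristic functions \citep{ER1959,Roos2020},
and by reduction to independent summands \citep{Hajek1960,Knottnerus2009}. Below we compare our
proof with the original one and with the two shortest alternatives known to us.

First, \citet{QDL2024} reach Theorem \ref{thm:clt} through four auxiliary theorems: a rate and
a limit law under simple random sampling, and a version of each for the CRE. A further lemma
adapts the imported central limit theorem, treating coordinates with vanishing variance
separately. Lemma \ref{lem:mgf} never divides by a variance, so it needs no such case
distinction. A single inequality, \eqref{eq:lin} below, gives both the rate and the linear
approximation.

Second, \citet{Hajek1960} couples the sample with a Bernoulli sample of random size, bounds the
mean squared difference between the two sums, and applies the Lindeberg--Feller theorem. The
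Normality there comes from a cited limit theorem that has its own proof. Our argument replaces
all three steps, and uses no random variable other than the original assignment.

Third, \citet[\S4]{GR1997} couple the sample sum with its zero biased version. They draw a pair
of units with probability proportional to $(a_i-a_j)^2$, and then repair the sample in three
cases according to its overlap with that pair. \citet{GI2014} use the bounded zero bias coupling
of \citet{Goldstein2005} to bound the logarithmic derivative of the moment generating function
from above. Their argument also runs in the other direction, and then gives Lemma \ref{lem:mgf}
with other constants. We therefore claim no novelty for the inequality itself, and
\eqref{eq:derivative} below is essentially the zero bias identity for an exponential function.
The simplification is that neither the zero biased variable nor the coupling has to be
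constructed: it is enough to compare $N(N-1)$ positive numbers with their own average.

The remaining steps are standard. The linearization is the usual one for Z-estimators
\citep[Chapter 5]{vdV1998}. Writing the estimating function as a sum over treated units, passing
to subsequences, and the identity behind $\tilde\Sigma_N\ge\Sigma_N$ all follow \citet{QDL2024}.
The ratio identity in \eqref{eq:swap} is familiar from rejective sampling \citep{Hajek1964},
which is the CRE after exponential tilting.

\section*{Supplementary material}

The appendices after the references contain complete proofs of Lemma \ref{lem:mgf} and of both
theorems, followed by two remarks.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theremark}{A\arabic{remark}}

\begin{center}\bf\LARGE Supplementary Material\end{center}

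Appendices \ref{app:lemma} and \ref{app:clt} together form the whole proof of Theorem
\ref{thm:clt}.

Appendix \ref{app:var} treats covariance estimation.

Appendix \ref{app:remarks} discusses the Kolmogorov distance and removes Condition \ref{c4}(ii).

\section{Proof of Lemma \ref{lem:mgf}}\label{app:lemma}

\begin{proof}
For $0\le t\le1$ and $i\ne j$, let $M(t)=E(e^{tW})$ and $w_{ij}=E\{Z_i(1-Z_j)e^{tW}\}>0$.

First, we sum over treated--control pairs. There are $n_1n_0$ of them. Since the $a_j$ of the
control units add up to $-W$, we also have $\sum_{i\ne j}Z_i(1-Z_j)(a_i-a_j)=n_0W+n_1W=NW$.
Multiplying by $e^{tW}$ and taking expectations gives
\begin{equation}\label{eq:count}
\sum_{i\ne j}w_{ij}=n_1n_0M(t),\qquad
\sum_{i<j}(a_i-a_j)(w_{ij}-w_{ji})=NM'(t).
\end{equation}

Second, we compare the pairs. Exchanging the treatments of two given units preserves the law of
the assignment and changes $W$ by at most $d$. Exchanging those of $i$ and $j$ maps
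$\{Z_j=1,Z_i=0\}$ onto $\{Z_i=1,Z_j=0\}$ and adds exactly $a_i-a_j$ to $W$. For any $k\ne l$, at
most two exchanges map $\{Z_i=1,Z_j=0\}$ onto $\{Z_k=1,Z_l=0\}$: exchange $i$ with $k$, and then
the image of $j$ with $l$. Hence
\begin{equation}\label{eq:swap}
w_{ij}=e^{t(a_i-a_j)}w_{ji},\qquad e^{-2d}w_{kl}\le w_{ij}\le e^{2d}w_{kl}.
\end{equation}
Averaging over $(k,l)$ and using \eqref{eq:count}, we see that every $w_{ij}$ lies in
\[
I=[e^{-2d}\bar w,\ e^{2d}\bar w],\qquad\text{where }\ \bar w=\frac{n_1n_0M(t)}{N(N-1)}.
\]

Third, we apply the mean value theorem to the exponential function between $\log w_{ji}$ and
$\log w_{ij}$. By \eqref{eq:swap}, it gives $w_{ij}-w_{ji}=t(a_i-a_j)\xi_{ij}$ with $\xi_{ij}$
between $w_{ji}$ and $w_{ij}$, so that $\xi_{ij}\in I$. Then \eqref{eq:count} becomes
\begin{equation}\label{eq:derivative}
NM'(t)=t\sum_{i<j}(a_i-a_j)^2\,\xi_{ij}.
\end{equation}
Because $\sum_{i<j}(a_i-a_j)^2=N(N-1)\Var_N(a_i)$, it follows that
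\[
e^{-2d}\,t\sigma^2\le M'(t)/M(t)\le e^{2d}\,t\sigma^2 .
\]
Integrating over $0\le t\le1$, with $M(0)=1$, proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

\begin{proof}
Let $T_N=\sqrt N(\hat\theta_N-\theta_N)$ and $L_N=-\sqrt N\,\Gamma_N^{-1}\hat\Psi_N(\theta_N)$.

First, we compare $T_N$ with $L_N$. Put $\delta_N=\|\hat\theta_N-\theta_N\|=\op(1)$, and
\[
\eta_N=\sup_{\theta\in\Theta:\|\theta-\theta_N\|\le\delta_N}\|\dot{\hat\Psi}_N(\theta)-\Gamma_N\|,
\qquad
\omega(\delta)=\sum_{z=0}^1\sup_N E_N\{\Delta(\dot\psi_{zi},\delta)\}.
\]
When $\delta_N\le\rho$, we have $\eta_N\le U_N+\omega(\delta_N)$. Thus $\eta_N=\op(1)$ by
Conditions \ref{c2} and \ref{c4}, and the event $\{\delta_N<\varepsilon_0,\ \eta_N\le c_1/2\}$
has probability tending to one. On this event the segment from $\theta_N$ to $\hat\theta_N$ lies
in $\Theta$. Since $\hat\Psi_N(\hat\theta_N)=0$, the mean value inequality for
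$\theta\mapsto\hat\Psi_N(\theta)-\Gamma_N\theta$ gives
$\|\hat\Psi_N(\theta_N)+\Gamma_N(\hat\theta_N-\theta_N)\|\le\eta_N\delta_N$. As
$\|\Gamma_N^{-1}\|\le c_1^{-1}$, we obtain on the same event
\begin{equation}\label{eq:lin}
\|T_N-L_N\|\le c_1^{-1}\eta_N\|T_N\|\le2c_1^{-1}\eta_N\|L_N\|.
\end{equation}
Here the second inequality holds because the first, with $\eta_N\le c_1/2$, forces
$\|T_N\|\le2\|L_N\|$.

Second, we compute the moment generating function of $L_N$. Let $\phi_i=\psi_{1i}-\psi_{0i}$, so
that
\begin{equation}\label{eq:diff}
\hat\Psi_N(\theta)-\Psi_N(\theta)=E_N\{(Z_i-r_1)\phi_i(\theta)\}.
\end{equation}
Because $\Psi_N(\theta_N)=0$ and $\sum_iZ_i=Nr_1$, this gives
\[
L_N=\sum_{j=1}^NZ_jb_j,\qquad
b_j=-N^{-1/2}\,\Gamma_N^{-1}\big[\phi_j(\theta_N)-E_N\{\phi_i(\theta_N)\}\big].
\]
The $b_j$ have sum zero, and $(n_1n_0/N)\Cov_N(b_i)=\Sigma_N$. By Condition \ref{c3}, $\Sigma_N$
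is bounded and $\max_j\|b_j\|\to0$. Lemma \ref{lem:mgf} with $a_i=u^\top b_i$ therefore yields
\begin{equation}\label{eq:mgf}
\log E\exp(u^\top L_N)=u^\top\Sigma_Nu/2+o(1)\qquad\text{for every }u\in\mathbb R^p.
\end{equation}

Third, we pass to the limit. Every subsequence has a further subsequence along which $\Sigma_N$
converges, say to $\Sigma$. Along it, $L_N$ converges weakly to $\mathcal N(0,\Sigma)$ by
\eqref{eq:mgf} and (F1). Then $T_N-L_N=\op(1)$ by \eqref{eq:lin}, so $T_N$ has the same weak
limit, as does $\mathcal N(0,\Sigma_N)$. By (F2), the distance between the law of $T_N$ and
$\mathcal N(0,\Sigma_N)$ tends to zero along the further subsequence. Since the first
subsequence was arbitrary, it tends to zero along the whole sequence.
\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

We use the variance formula for the mean of a simple random sample
\citep[Chapter 2]{Cochran1977}: for fixed real numbers $f_1,\ldots,f_N$,
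\begin{equation}\label{eq:srs}
E\big[\{E_N^z(f_i)-E_N(f_i)\}^2\big]=(n_z^{-1}-N^{-1})\Var_N(f_i).
\end{equation}

\begin{proof}
First, we treat the Jacobian. From \S\ref{app:clt},
$\|\hat\Gamma_N-\Gamma_N\|\le\eta_N=\op(1)$. By Condition \ref{c3}(ii), $\hat\Gamma_N$ is then
invertible with probability tending to one, and $\hat\Gamma_N^{-1}-\Gamma_N^{-1}=\op(1)$.

Second, we treat the sample covariances. Fix $z$ and a unit vector $u$, and let
$e_j=u^\top[\psi_{zj}(\theta_N)-E_N\{\psi_{zi}(\theta_N)\}]$. Condition \ref{c3} gives
\[
\Var_N(e_i)\le c_0,\qquad \Var_N(e_i^2)\le(\max_je_j^2)\Var_N(e_i)=o(N).
\]
Applying \eqref{eq:srs} to $e_i$ and to $e_i^2$ shows that $\Var_N^z(e_i)=\Var_N(e_i)+\op(1)$.
The sample standard deviation is a seminorm that ignores constants, so
\[
\Big|\big[\Var_N^z\{u^\top\psi_{zi}(\hat\theta_N)\}\big]^{1/2}
-\big[\Var_N^z(e_i)\big]^{1/2}\Big|^2
\le\frac{N}{n_z-1}E_N\{\Delta^2(\psi_{zi},\delta_N)\}=\op(1)
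\]
by Condition \ref{c2}. Since $u$ is arbitrary, polarization gives
$\Cov_N^z\{\psi_{zi}(\hat\theta_N)\}=\Cov_N\{\psi_{zi}(\theta_N)\}+\op(1)$. All factors in
$\tilde\Sigma_N$ are bounded, so $\hat\Sigma_N-\tilde\Sigma_N=\op(1)$.

Third, expanding the covariances and using $r_1+r_0=1$ gives
\[
\tilde\Sigma_N-\Sigma_N
=\Gamma_N^{-1}\Cov_N\{r_0\psi_{1i}(\theta_N)+r_1\psi_{0i}(\theta_N)\}(\Gamma_N^{-1})^\top,
\]
which is positive semidefinite.
\end{proof}

\section{Additional remarks}\label{app:remarks}

\begin{remark}
As \citet{QDL2024} note, Theorem \ref{thm:clt} also holds in the Kolmogorov distance when
$\inf_N\sigma_{\min}(\Sigma_N)>0$. In that case each limit $\Sigma$ in the third step of
\S\ref{app:clt} is nonsingular, so $\mathcal N(0,\Sigma)$ has a continuous distribution function.
By P\'olya's theorem, weak convergence to such a law implies uniform convergence of the
distribution functions, and the same step applies.
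\end{remark}

\begin{remark}\label{rmk:drop}
Condition \ref{c4}(ii) was used only to show that $\eta_N=\op(1)$, and this already follows from
the other conditions. Let $R_N=\hat\Psi_N-\Psi_N$. Fix a unit vector $u$ and a
$\delta\in(0,\varepsilon_0)$ small enough that the suprema in Condition \ref{c2} are finite. By
\eqref{eq:diff}, the bound $|Z_i-r_1|\le1$ and the mean value inequality,
\[
\|\dot R_N(\theta_N)u\|\le\delta^{-1}\|R_N(\theta_N+\delta u)-R_N(\theta_N)\|+\omega(\delta).
\]
The increment on the right equals $r_1\{E_N^1(f_i)-E_N(f_i)\}$ with
$f_i=\phi_i(\theta_N+\delta u)-\phi_i(\theta_N)$. Condition \ref{c2} bounds $E_N(\|f_i\|^2)$
uniformly in $N$, so the increment is $\op(1)$ by \eqref{eq:srs}. Letting $N\to\infty$ and then
$\delta\to0$, for each coordinate vector $u$, shows that $\dot R_N(\theta_N)=\op(1)$. Finally,
every assignment satisfies
$\|\dot{\hat\Psi}_N(\theta)-\dot{\hat\Psi}_N(\theta_N)\|\le\omega(\|\theta-\theta_N\|)$, and hence
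$\eta_N\le\|\dot R_N(\theta_N)\|+\omega(\delta_N)=\op(1)$.
\end{remark}

\end{document}
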